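# Constrained minimum spanning trees with bounded edge lengths in linear expected time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained minimum spanning tree (CMST) problem asks for a lightest spanning tree among those of total length at most $L$. For graphs with $n$ vertices and $m$ edges, Yao and Guo gave an $O(mn^2)$ algorithm for edge lengths in $\{0,1\}$ and an $O(m^2n^2)$ algorithm for lengths in $\{0,1,2\}$. We show that an instance with lengths in $\{0,\dots,\Delta\}$ and arbitrary weights can be reduced, in expected time $O(\Delta m)$, to an equivalent instance with $O(\Delta^7)$ edges. Hence CMST can be solved exactly in expected time $O(m)$ for every fixed $\Delta$. For general $\Delta$, we obtain a Monte Carlo exact algorithm with expected runtime $O(\Delta m+\Delta^{O(1)})$. For unrestricted lengths, the same reduction leads to a Monte Carlo fully polynomial-time approximation scheme that respects the length bound and runs in expected time $O(\epsilon^{-c}m\log m)$, where $c$ is an absolute constant. Arithmetic operations are counted at unit cost.

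**Keywords** Constrained minimum spanning tree · Linear-time algorithm · Kernelization · Approximation scheme

## 1 Introduction

When a network is connected by a tree, each link has a price and also uses some limited resource, such as transmission delay. Minimizing the total price within a resource budget gives the following problem. The resource often takes only a few values while the network is very large, so the dependence of the runtime on the size of the network is the main concern.

**Definition 1** (*CMST*) The input is a connected graph $G=(V,E)$, weights $w:E\to\mathbb Z_{\ge0}$, lengths $l:E\to\mathbb Z_{\ge0}$ and an integer $L$. A spanning tree $T$ is *feasible* if $l(T)\le L$. The task is to find a feasible tree of minimum weight $w(T)$, or to report that none exists.

We write $n=|V|$, $m=|E|$, and OPT for the optimal weight.

### 1.1 Related works

Aggarwal et al. (1982) showed that CMST is weakly NP-hard. Ravi and Goemans (1996) gave a polynomial-time approximation scheme by Lagrangian relaxation. Hassin and Levin (2004) improved its runtime to $(1/\epsilon)^{O(1/\epsilon)}n^4$, and Doron-Arad et al. (2026) extended their method to matroids. Hong et al. (2004) gave a scheme that is polynomial in $1/\epsilon$ but may exceed the length bound. For matroids given by an oracle, no fully polynomial-time approximation scheme (FPTAS) exists (Doron-Arad et al. 2024). Yao and Guo (2020) list the existence of an FPTAS for CMST as open.

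For exact solutions, Yao and Guo (2020) gave the two local search algorithms mentioned in the abstract. Lengths in $\{0,1\}$ can also be handled by the two-color algorithm of Gabow and Tarjan (1984), which takes one minimum spanning tree computation and $O(n\log n)$ further time.

More is known when there are no weights. A tree of prescribed length can be found in linear time for lengths in $\{0,1\}$ (Hochbaum 2024) and in pseudopolynomial time in general (Barahona and Pulleyblank 1987). Eisenbrand et al. (2024) proved proximity bounds and fixed-parameter tractability in $\Delta$ for all matroids, and left proximity with weights open. Liu et al. (2026) proved that a lightest basis whose label sum avoids a set $F$ lies within $|F|$ exchanges of a lightest basis. For a length bound, however, $|F|$ grows with $n$.

Several of our steps adapt earlier ideas.

- Lemma 1 combines Borůvka steps with prune-and-search, as Fernández-Baca and Slutzki (1997) did for planar graphs.
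- The averaging of two exchanges in Lemma 4 comes from Eisenbrand et al. (2024).
- Shrinking a graph around a given tree was used by Eppstein (1992) to list the lightest spanning trees.
- Lemma 7 is the standard reconstruction of a multiplicity automaton (Beimel et al. 2000).
- Lemma 8 is an exterior-algebra analogue of a special case of the restriction theorem of Green (1989).
- Lemma 10 uses the random self-reduction of Beaver and Feigenbaum (1990).
- The split into large and small edges in Sect. 5 follows Hassin and Levin (2004).

### 1.2 Our results

Our aim is a runtime that is linear, or nearly linear, in the size of the graph. The main tool reduces an instance by solving one two-color problem for each pair of length classes.

1. For lengths in $\{0,\dots,\Delta\}$, CMST reduces in expected time $O(\Delta m)$ to an instance with $O(\Delta^7)$ edges. For fixed $\Delta$, this gives an always correct algorithm with expected runtime $O(m)$, and a deterministic one with runtime $O(m\alpha(n))$, where $\alpha$ is the inverse Ackermann function. For general $\Delta$, it gives a Monte Carlo algorithm with expected runtime $O(\Delta m+\Delta^{O(1)})$ (Theorem 1).
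2. For unrestricted lengths, there is a Monte Carlo FPTAS with expected runtime $O(\epsilon^{-c}m\log m)$ (Theorem 3).

We count arithmetic operations on integers of polynomial bit length at unit cost. Our algorithms with polynomial dependence on $\Delta$ or $1/\epsilon$ are randomized and may err with small probability. We do not obtain a deterministic FPTAS.

### 1.3 Organization

Section 2 studies edge replacements between classes of edges. Section 3 gives the reduction and the exact algorithm. Section 4 supplies the algebraic subroutine for reduced instances. Section 5 extends the method to arbitrary lengths, and Sect. 6 concludes.

## 2 Edge replacements between classes

Graphs may have parallel edges, and loops are discarded. The graph $H/Y$ is obtained from $H$ by identifying the ends of each edge in $Y$.

Given a strict order on the edges of $H$, the minimum spanning forest $\mathrm{MSF}(H)$ consists of the edges whose ends are not joined by a path of earlier edges. It can be computed using only comparisons, in expected linear time (Karger et al. 1995) or in deterministic time $O(m\alpha(n))$ (Chazelle 2000). We use two standard facts.

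- **(M1)** $\mathrm{MSF}(H/Y)$ arises from $\mathrm{MSF}(H)$ by removing at most $|Y|$ edges. If $Y\subseteq\mathrm{MSF}(H)$, the removed edges are exactly $Y$.
- **(M2)** Deleting an edge outside $\mathrm{MSF}(H)$ does not change the forest. Deleting an edge of the forest replaces it by at most one other edge.

Except in Sect. 4, we add $\eta^i$ to the weight of the $i$th edge, for a sufficiently small $\eta>0$. Each comparison that we make involves $O(1)$ edges, so $\eta$ can be kept symbolic at constant overhead. Distinct edge sets now have distinct weights, and an optimal tree is also optimal for the original weights. Moreover, for every $\lambda$, at most one pair of edges is tied under $w+\lambda l$.

Let $T(\lambda)$ be the minimum spanning forest for $w+\lambda l$, where a tie favors the shorter edge, and let $T(\pm\infty)$ be its limits. The function $T(\lambda)$ is piecewise constant and right-continuous. At each breakpoint, one edge is replaced by a strictly shorter one. Thus $l(T(\lambda))$ is nonincreasing, and $w(T(\lambda))$ is nondecreasing for $\lambda\ge0$. For integer lengths,

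$$|T(\lambda)\setminus T(\lambda')|\le |l(T(\lambda))-l(T(\lambda'))|. \tag{1}$$

**Lemma 1** *Let a graph, possibly disconnected, have $m$ edges and at most $q$ distinct lengths, where $q\ge2$. Let $\lambda_0\in\{-\infty,0\}$ and let $B$ be a bound. In expected time $O(m\log^2q)$ we can compute $T(\lambda^*)$ for the least $\lambda^*\ge\lambda_0$ with $l(T(\lambda^*))\le B$, or report that no such $\lambda^*$ exists.*

*Proof* After testing $T(\lambda_0)$ and $T(\infty)$, we may assume $l(T(\lambda_0))>B\ge l(T(\infty))$. We maintain an interval with $\lambda_1<\lambda^*\le\lambda_2$, a forest $F$, and a minor $G'$ without isolated vertices. The invariant is that $T(\lambda)=F\cup\mathrm{MSF}(G')$ for all $\lambda\in[\lambda_1,\lambda_2)$. A point inside the interval can therefore be compared with $\lambda^*$ by one forest computation in $G'$.

Let $G'$ have $n'$ vertices. One phase consists of four steps.

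1. For each length, keep only the minimum spanning forest of the edges of that length. Their order does not depend on $\lambda$, so the invariant is preserved. At most $qn'$ edges remain.
2. For each vertex, compute the lower envelope of the lines $w(e)+\lambda l(e)$ of its incident edges. It has fewer than $q$ breakpoints.
3. Test the median of the envelope breakpoints strictly inside the interval, and shrink the interval accordingly. After $\lceil\log_2 2q\rceil$ tests, at most $n'/2$ such breakpoints remain.
4. At least $n'/2$ vertices now have the same first incident edge throughout $[\lambda_1,\lambda_2)$. Add these edges to $F$ and contract them. At most $3n'/4$ vertices remain.

A phase costs $O(\log q)$ per edge. After step 1 of phase $i$, there are $O(\min\{m,qm(3/4)^i\})$ edges. The total cost is thus $O(m\log^2q)$. When $G'$ is empty, $T(\lambda)$ is constant on $[\lambda_1,\lambda_2)$, so $\lambda^*=\lambda_2$. □

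Now let $E$ be partitioned into classes $E_a$.

**Definition 2** (*Class-optimal tree*) The *profile* of a spanning tree $T$ is the vector $(|T\cap E_a|)_a$. A tree is *class-optimal* if it is the lightest spanning tree with its profile.

**Lemma 2**

1. *If two spanning trees have an integral average profile, then for any weight function some spanning tree has that profile and at most their average weight.*
2. *For every class-optimal tree $T^*$, there are numbers $\mu_a$ such that the weights $w(e)+\mu_a$, $e\in E_a$, are distinct and $T^*$ is their minimum spanning tree.*

*Proof* By the matroid intersection theorem (Edmonds 1970), the spanning tree polytope remains integral when we impose equations $x(E_a)=\pi_a$ with integral $\pi$. This proves the first claim.

For the second, raise the weights of the edges of $T^*$ by a common amount, small enough that $T^*$ stays optimal for its profile. Linear programming duality gives multipliers $\mu_a$ for the profile equations under which $T^*$ is optimal among all spanning trees. Undoing the increase makes it the unique optimum. A small perturbation of $\mu$ then makes the edge weights distinct. □

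**Definition 3** (*Pair graph*) Fix a spanning tree $T$. Let $G_b=G/(T\setminus E_b)$, which has $T\cap E_b$ as a spanning tree. The *pair graph* $G_{ab}$ is the subgraph of $G_b$ with edge set $(T\cap E_b)\cup(E_a\setminus T)$. For a strict order on $E$, put $\nu_{ab}=|\mathrm{MSF}(G_{ab})\setminus T|$.

Thus $\nu_{ab}$ counts the profitable replacements of class-$b$ edges of $T$ by class-$a$ edges. These counts control the distance from $T$ to the minimum spanning tree.

**Lemma 3** *Let $M=\mathrm{MSF}(G)$.*

1. *Every edge of $(T\setminus M)\cap E_b$ lies outside $\mathrm{MSF}(G_b)$.*
2. *Every edge of $E_a\setminus T$ in $\mathrm{MSF}(G_b)$ lies in $\mathrm{MSF}(G_{ab})$.*
3. $\max_{a,b}\nu_{ab}\le|M\setminus T|\le\sum_{a,b}\nu_{ab}$.

*Proof* The first two claims follow from (M1) and (M2), respectively. The number of edges of $T\cap E_b$ missing from $\mathrm{MSF}(G_b)$ equals $|\mathrm{MSF}(G_b)\setminus T|$, which is at most $\sum_a\nu_{ab}$. Summing over $b$ gives the upper bound.

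For the lower bound, form $G_{ab}$ by contracting $T\setminus E_b$ and then deleting edges outside $T$ one at a time. Contraction adds no edge to the forest. A deletion adds an edge only when it removes one outside $T$. So the number of forest edges outside $T$ never increases. □

## 3 An exact algorithm for CMST with edge lengths at most $\Delta$

In this section, all lengths lie in $\{0,\dots,\Delta\}$ with $\Delta\ge1$. Algorithm 1 takes $E_a$ to be the set of edges of length $a$, while Algorithm 2 works for any partition into classes.

### 3.1 A naive algorithm

Whether a tree is feasible depends only on its profile. One can therefore enumerate the at most $(m+1)^{\Delta+1}$ profiles and solve a weighted matroid intersection problem for each feasible one. This idea goes back to Papadimitriou and Yannakakis (1982). It is slow on the whole graph, but for fixed $\Delta$ it takes constant time after the reduction below.

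### 3.2 The exact algorithm

We first find a Lagrangian tree $T_0$ whose length is within $\Delta$ of the bound. The optimal tree turns out to be within $O(\Delta^4)$ replacements of $T_0$. The pair graphs then identify a small set containing every edge that these replacements can use.

> **Algorithm 1** An exact algorithm for CMST
>
> **Input:** An instance with lengths in $\{0,\dots,\Delta\}$.
> **Output:** An optimal tree, or "infeasible".
>
> 1. Apply Lemma 1 with $\lambda_0=0$ and $B=L$ to obtain $T_0=T(\lambda^*)$.
> 2. If $\lambda^*$ does not exist, return "infeasible". If $\lambda^*=0$, return $T_0$.
> 3. Let $(X,Y)=\mathrm{Reduce}(T_0,9\Delta^4)$.
> 4. Solve CMST on the edges $X\cup Y$ of $G/(T_0\setminus X)$, with bound $L-l(T_0\setminus X)$.
> 5. Return this solution together with $T_0\setminus X$.

> **Algorithm 2** $\mathrm{Reduce}(T,D)$
>
> **Input:** A partition of $E$ into classes, a spanning tree $T$ and an integer $D$.
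> **Output:** Sets $X\subseteq T$ and $Y\subseteq E\setminus T$.
>
> 1. For each pair $(a,b)$, including $a=b$, give the edges of $G_{ab}$ auxiliary length 0 if they are in $T$, and 1 otherwise. Apply Lemma 1 with $\lambda_0=-\infty$ and $B=D$. Let $Y_{ab}$ be the edges outside $T$ in the resulting tree.
> 2. For each $b$, put $Y_b=\bigcup_aY_{ab}$. Compute the minimum spanning forest of the edges $T\cap E_b$ in $G_b/Y_b$. Let $X_b$ be the edges of $T\cap E_b$ that it omits.
> 3. Put $X=\bigcup_bX_b$.
> 4. For each $a$, compute the minimum spanning forest of the class-$a$ edges in $G/(T\setminus X)$. Let $Y$ be the edges outside $T$ in these forests.
> 5. Return $(X,Y)$.

**Theorem 1** *Let all lengths lie in $\{0,\dots,\Delta\}$. Lines 1–3 of Algorithm 1 take expected time $O(\Delta m)$. They either solve the instance or reduce it to an equivalent one with $O(\Delta^7)$ edges. Consequently, CMST can be solved exactly*

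1. *without error, in expected time $O(\Delta m)+2^{O(\Delta\log(\Delta+1))}$;*
2. *deterministically, in time $O(\Delta m\alpha(n))+2^{O(\Delta\log(\Delta+1))}$;*
3. *with error probability at most $\delta\le1/2$, in expected time $O(\Delta m+\Delta^{O(1)}\log(1/\delta))$.*

*The same bounds hold for the constraint $l(T)=L$.*

### 3.3 Proof of Theorem 1

We first bound the distance from the optimum to a Lagrangian tree.

**Lemma 4** *If $T^*$ is the lightest spanning tree of its length, then for every $\lambda$,*

$$|T^*\setminus T(\lambda)|\le 8\Delta^4+|l(T^*)-l(T(\lambda))|.$$

*Proof* Form the pair graphs with respect to $T^*$, and let $\nu_{ab}(\lambda)$ be their counts under $w+\lambda l$. We have $\nu_{aa}=0$, since otherwise a lighter tree of the same length would exist. For $a>b$, the function $\nu_{ab}$ is nonincreasing and vanishes for large $\lambda$. For $a<b$, it is nondecreasing and vanishes for very negative $\lambda$. Each jump has size one.

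Suppose $2\le k\le\nu_{ab}(\lambda)$. We claim that replacing some $k$ edges of length $b$ in $T^*$ by edges of length $a$ gives a tree that is strictly lighter under $w+\lambda l$. Move from $T^*\cap E_b$ towards $\mathrm{MSF}(G_{ab})$ by symmetric basis exchanges, and stop after $k$ steps. No step increases the weight, by minimality of $\mathrm{MSF}(G_{ab})$. At most one step involves a tie, which proves the claim.

Next, for no $\lambda$ can we have

$$\nu_{ab}(\lambda)\ge2\Delta\quad\text{and}\quad\nu_{a'b'}(\lambda)\ge2\Delta,\qquad\text{with } a>b,\ a'<b'. \tag{2}$$

Indeed, make $2(b'-a')$ replacements of the first kind to obtain one tree, and $2(a-b)$ of the second kind to obtain another. Their average profile is integral, and their average length is $l(T^*)$. By Lemma 2, some tree of length $l(T^*)$ is strictly lighter than $T^*$ under $w+\lambda l$, and hence under $w$. This is a contradiction.

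We now choose $\lambda'$ at which all counts are at most $2\Delta$. If $\nu_{ab}<2\Delta$ everywhere for all $a>b$, take $\lambda'$ very negative. Otherwise let $\lambda'$ be the least point at which these inequalities all hold. Just before $\lambda'$, one of them fails, so (2) shows that every count with $a<b$ is below $2\Delta$. At $\lambda'$, these counts grow by at most one.

By Lemma 3, $|T^*\setminus T(\lambda')|\le D_1:=2\Delta^2(\Delta+1)$. Hence the lengths of these two trees differ by at most $\Delta D_1$. Using (1),

$$|T^*\setminus T(\lambda)|\le D_1+\Delta D_1+|l(T^*)-l(T(\lambda))|.$$

Finally, $(\Delta+1)D_1\le8\Delta^4$. □

**Lemma 5** *With $q$ classes, Algorithm 2 takes expected time $O(qm)$ and returns sets with $|X|\le q^2D$ and $|Y|\le q^3D$. Every class-optimal tree $T^*$ with $|T^*\setminus T|\le D$ satisfies*

$$T\setminus X\subseteq T^*\subseteq T\cup Y.$$

*Proof* Ignore empty classes. Each $G_b$ can be built in time $O(m)$. The graph $G_{ab}$ has at most $|T\cap E_b|+|E_a|$ edges, so all pair graphs together have $O(qm)$ edges. They have only two auxiliary lengths, so Lemma 1 takes expected linear time on each. The remaining lines also take expected time $O(qm)$.

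We have $|Y_{ab}|\le D$, and (M1) gives $|X_b|\le|Y_b|\le qD$. The graph $G/(T\setminus X)$ has $|X|+1$ vertices, so $|Y|\le q|X|$.

Now order the edges by the weights that Lemma 2 provides for $T^*$. Then $T^*=\mathrm{MSF}(G)$, and within each class the order agrees with $w$. Lemma 3 gives $\nu_{ab}\le D$ for all $a,b$.

In the auxiliary problem on $G_{ab}$, the tree $\mathrm{MSF}(G_{ab})$ is the Lagrangian tree at parameter $\mu_a-\mu_b$. Its auxiliary length is at most $D$, so this parameter is at least the one found in line 1. Increasing the parameter only replaces edges outside $T$ by edges of $T$. Therefore $\mathrm{MSF}(G_{ab})\setminus T\subseteq Y_{ab}$. By Lemma 3, $\mathrm{MSF}(G_b)\setminus T\subseteq Y_b$.

Let $x\in(T\setminus T^*)\cap E_b$. By Lemma 3, $x\notin\mathrm{MSF}(G_b)$, so its ends are joined in $\mathrm{MSF}(G_b)$ by a path of earlier edges. Each edge of this path belongs to $Y_b$, or belongs to $T\cap E_b$ and is lighter than $x$. Hence $x\in X_b$, which proves $T\setminus X\subseteq T^*$.

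By (M1), the remaining edges of $T^*$ form the minimum spanning tree of $G/(T\setminus X)$. By (M2), each of them lies in the forest computed for its class in line 4. Thus $T^*\subseteq T\cup Y$. □

*Proof of Theorem 1* Line 2 is correct because $T(\infty)$ is a shortest tree and $T(0)$ is a lightest tree. In the remaining case, $\lambda^*>0$ is a breakpoint and the preceding tree is infeasible. Hence $L-\Delta<l(T_0)\le L$.

Let $T^*$ be optimal. We have $w(T^*)\le w(T_0)$, while $T_0$ minimizes $w+\lambda^*l$. It follows that $l(T_0)\le l(T^*)\le L$, and Lemma 4 gives $|T^*\setminus T_0|\le9\Delta^4$.

Since $T^*$ is class-optimal, Lemma 5 shows that the reduced instance retains it. Conversely, every feasible tree of the reduced instance extends to a feasible tree of $G$. The reduced instance has $O(\Delta^7)$ edges, and Lemmas 1 and 5 give the stated time for the reduction.

Using the naive algorithm in line 4 proves the first bound. Using Chazelle's algorithm for all forests proves the second.

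For the third bound, we use a theorem of Frank and Tardos (1987). Given $w\in\mathbb Z^d$, it computes in $d^{O(1)}$ arithmetic operations an integer vector $\bar w$ with $O(d^3)$-bit entries, such that $w\cdot x$ and $\bar w\cdot x$ have the same sign for all $x\in\{-1,0,1\}^d$. Apply it to the unperturbed weights of the reduced instance. Then run the algorithm of Theorem 2 below $O(\log(1/\delta))$ times and keep the lightest feasible tree found.

For the constraint $l(T)=L$, take $\lambda_0=-\infty$ and omit the early return of $T_0$. If a solution exists, we again have $L-\Delta<l(T_0)\le L$, and the same argument applies. □

## 4 Solving the reduced instance

This section provides the subroutine that makes the dependence on $\Delta$ polynomial. It is only applied to reduced instances, so we do not optimize its exponent.

**Theorem 2** *Let a connected graph have $m$ edges, lengths in $\{0,\dots,\Delta\}$ and nonnegative $\kappa$-bit integer weights, where $\Delta,\kappa\ge1$. Let $S\subseteq\{0,\dots,m\Delta\}$. A randomized algorithm with runtime $(m\Delta\kappa)^{O(1)}$ finds a lightest spanning tree with $l(T)\in S$, or reports that none exists. It is correct with probability at least $2/3$.*

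### 4.1 The scaling algorithm

Call a tree *admissible* if $l(T)\in S$. Put $r=n-1$, $K=m\Delta+1$ and $\rho=(r+1)K$. We work over $\mathbb F=\mathbb F_p$, for a large prime $p$ fixed later. The abbreviation *w.h.p.* means that the failure probability is at most $(m\rho)^{O(1)}/p$. Such estimates follow from the Schwartz–Zippel bound: a nonzero polynomial of degree $d$ vanishes at a uniformly random point with probability at most $d/p$.

Let $A$ be the oriented $r\times m$ incidence matrix with one vertex row removed. Its minor $\det A_T$ is $\pm1$ if $T$ is a spanning tree, and 0 otherwise. Put $U=\mathbb F^m$. We regard $X\in U^r$ as an $m\times r$ matrix, and write $X_T$ for its rows indexed by $T$.

Solving a Vandermonde system gives $c_1,\dots,c_K\in\mathbb F$ such that, for $0\le j<K$, the sum $\sum_kc_kk^j$ is 1 if $j\in S$ and 0 otherwise. For any $u:E\to\mathbb Z_{\ge0}$, the Cauchy–Binet formula gives

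$$f_u(X;t):=\sum_{T\text{ admissible}}t^{u(T)}\det A_T\det X_T=\sum_{k=1}^Kc_k\det\!\big(A\operatorname{diag}(k^{l(e)}t^{u(e)})X\big). \tag{3}$$

The polynomials $\det X_T$ are linearly independent, so the terms of different trees do not cancel.

For $0\le i\le\kappa$, let $w_i=\lfloor w/2^{\kappa-i}\rfloor$, and let $\omega_i$ be the least $w_i$-weight of an admissible tree. Define an alternating multilinear map $F_i:U^r\to\mathbb F^{r+1}$ by

$$\sum_{h=0}^rF_{i,h}(X)t^h=t^{-\omega_i}f_{w_i}(X;t)\bmod t^{r+1}.$$

Since $w_0=0$, formula (3) evaluates $F_0$ directly. Write $w_{i+1}=2w_i+d$ with $d:E\to\{0,1\}$. Then

$$\sum_{h=0}^r\tau^{2h}F_{i,h}\big(\operatorname{diag}(\tau^{d(e)})X\big)=\sum_{\substack{T\text{ admissible}\\ w_i(T)\le\omega_i+r}}\tau^{w_{i+1}(T)-2\omega_i}\det A_T\det X_T. \tag{4}$$

We have $\omega_{i+1}\le2\omega_i+r$. So every admissible tree with $w_{i+1}(T)\le\omega_{i+1}+r$ occurs on the right of (4).

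This polynomial has degree at most $3r$ in $\tau$, and can be interpolated from $3r+1$ values of $F_i$. At a random $X$, its lowest exponent reveals $\omega_{i+1}$ w.h.p. Once $\omega_{i+1}$ is known, its coefficients give $F_{i+1}(X)$ for any $X$.

Direct recursion would take exponential time. We therefore *store* each $F_i$ in a data structure that evaluates it without reference to earlier levels.

> **Algorithm 3** The weight of a lightest admissible tree
>
> 1. Evaluate $f_0(X;1)$ at a random $X$. If it is zero, return "infeasible".
> 2. Set $\omega_0=0$ and store $F_0$ by Lemma 10.
> 3. For $i=0,\dots,\kappa-1$, use (4) and the stored $F_i$ to compute $\omega_{i+1}$ and to store $F_{i+1}$.
> 4. Return $\omega_\kappa$.

### 4.2 Proof of Theorem 2

Let $\Psi$ be an $s$-linear map with values in $\mathbb F^{r+1}$. Its *$j$th flattening* is the linear map

$$x_1\otimes\dots\otimes x_j\longmapsto\Psi(x_1,\dots,x_j,\cdot\,).$$

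Call $\Psi$ *narrow* if, for every $j$, this map has rank at most $\rho\binom sj$.

Fix $F=F_i$. We need a multilinear description of its values near a point $g\in U^r$. Let $1\le s\le r$, let $v\in U^s$, and let $\phi$ be an $s\times r$ matrix of rank $s$. Choose an $r\times r$ matrix $Q$ of determinant 1 whose last $s$ rows are $\phi$. With $N$ denoting the first $r-s$ columns of $Q^{-1}$, put

$$J_s(g;\phi;v)=F(gN,v).$$

Put $J_s=0$ if $\phi$ has smaller rank. Every $r\times(r-s)$ matrix $N$ of full column rank arises from some $\phi$.

For a form $X\mapsto\det(CX)$ in place of $F$, column operations give

$$J_s(g;\phi;v)=\pm\det\begin{pmatrix}Cg&Cv\\ \phi&0\end{pmatrix}, \tag{5}$$

where the sign depends only on $r$ and $s$. Every coordinate of $F$ is a linear combination of such forms. Hence $J_s$ does not depend on the choice of $Q$, and it is multilinear in the rows of $\phi$ and the columns of $v$.

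**Lemma 6** *The maps $F(Z,\cdot\,)$, for $Z\in U^{r-s}$, and $J_s(g;\cdot\,;v)$ are narrow.*

*Proof* Fix all but $s$ columns of a determinant. The result is either zero or the determinant of the remaining columns in an $s$-dimensional quotient space. By Laplace expansion, its $j$th flattening has rank at most $\binom sj$. The same holds for rows, and so applies to (5).

By (3), the form $t^{-\omega_i}f_{w_i}$ is a linear combination of $K$ determinants over $\mathbb F(t)$. Each of the corresponding flattening matrices thus has rank at most $K\binom sj$. Its entries lie in $\mathbb F[t]$, so its rows generate a free $\mathbb F[t]$-module of at most that rank. Modulo $t^{r+1}$, this module has dimension at most $(r+1)K\binom sj$ over $\mathbb F$. It contains all rows of the flattening for $F$. □

**Lemma 7** *Let $d\le m$ and $s=O(\log\rho)$. One can sample a set $\mathcal Q\subseteq(\mathbb F^d)^s$ of polynomial size with the following property. For any fixed narrow $s$-linear map $\Psi$ on $\mathbb F^d$, w.h.p. every value of $\Psi$ can be computed in polynomial time from its values on $\mathcal Q$.*

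*Proof* Put $R=\rho2^s$, and choose random tuples $a^1,\dots,a^R,b^1,\dots,b^R\in(\mathbb F^d)^s$. Let $\mathcal Q$ contain all tuples

$$(a^x_1,\dots,a^x_{j-1},e,b^y_{j+1},\dots,b^y_s),$$

where $1\le j\le s$, $1\le x,y\le R$, and $e$ is a unit vector.

Let $\mathcal K_j$ be the kernel of the $j$th flattening. It has codimension at most $R$. A random product of $j$ vectors avoids any given proper subspace w.h.p. Similarly, a random suffix detects any given tensor outside $\mathcal K_j$ w.h.p. Applying each observation at most $R$ times shows that, w.h.p., for every $j$:

- the prefixes $a^x_1\otimes\dots\otimes a^x_j$ span all tensors modulo $\mathcal K_j$;
- a tensor that gives zero with every suffix $(b^y_{j+1},\dots,b^y_s)$ lies in $\mathcal K_j$.

To evaluate $\Psi(z_1,\dots,z_s)$, we express $z_1\otimes\dots\otimes z_j$ in terms of the prefixes modulo $\mathcal K_j$, for $j=1,2,\dots$ in turn. Given the expression for $j-1$, the values on $\mathcal Q$ determine the values of $z_1\otimes\dots\otimes z_j$ with all the suffixes. They also determine those of the length-$j$ prefixes. Solving a linear system gives the expression for $j$. At $j=s$, the suffix is empty and we obtain the required value. □

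For an alternating $j$-form $h$, write $\iota_uh=h(u,\cdot\,)$. We set $\iota_uh=0$ when $j=0$.

**Lemma 8** *Let $W$ be a space of alternating $j$-forms over a field $k$, and let $u_1,\dots,u_s$ be vectors of independent indeterminates. If a nonzero $h\in W\otimes k(u_1,\dots,u_s)$ satisfies $\iota_{u_i}h=0$ for all $i$, then $\dim W\ge\binom{s+j}j$.*

*Proof* We use induction on $s+j$. The cases $s=0$ and $j=0$ are immediate. Otherwise take a new indeterminate vector $u$. Let $W_0$ and $W_1$ be the kernel and image of $\iota_u$ on $W\otimes k(u)$.

Renaming $u_s$ as $u$ shows that $W_0$ satisfies the hypothesis for $(s-1,j)$ over $k(u)$. The coefficients of $h$ do not involve $u$, so $\iota_uh\ne0$. Also $\iota_{u_i}\iota_uh=-\iota_u\iota_{u_i}h=0$. Hence $W_1$ satisfies the hypothesis for $(s,j-1)$. Therefore

$$\dim W=\dim W_0+\dim W_1\ge\binom{s+j-1}{j}+\binom{s+j-1}{j-1}=\binom{s+j}j.\qquad\square$$

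From now on, let $j$ be the least integer with $(3/2)^j>\rho$, and put $s=2j$. Then $s=O(\log\rho)$. Since $\binom{3j}j/\binom{2j}j=\prod_{i=1}^j\frac{2j+i}{j+i}\ge(3/2)^j$, we have

$$R':=\rho\binom{2j}j<\binom{3j}j. \tag{6}$$

**Lemma 9** *Let $\Psi:U^s\to\mathbb F^{r+1}$ be alternating and narrow, and let $u_1,\dots,u_s\in U$ be uniformly random. W.h.p., any value of $\Psi$ can be computed in polynomial time from values at tuples that contain a vector of $\operatorname{span}(u_1,\dots,u_s)$.*

*Proof* Define $\beta(\xi,\zeta)=\Psi(\xi\wedge\zeta)$ for $\xi,\zeta\in\Lambda^jU$. This pairing is symmetric up to sign. Its kernel $\mathcal K$ has codimension at most $R'$.

Apply Lemma 8 to the annihilator $W=\mathcal K^\perp$. By (6), the map $h\mapsto(\iota_{u_i}h)_i$ is injective on $W$ for indeterminate $u_i$. Its entries are linear in the $u_i$, so it remains injective for random $u_i$ w.h.p. Taking annihilators gives

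$$\Lambda^jU=\mathcal K+\operatorname{span}(u_1,\dots,u_s)\wedge\Lambda^{j-1}U.$$

Choose $a_1,\dots,a_{R'}$, each the wedge product of a random vector of this span and $j-1$ random vectors of $U$. W.h.p. they span $\Lambda^jU$ modulo $\mathcal K$.

Split the required tuple into halves with wedge products $\xi$ and $\zeta$. The linear system

$$\beta(\xi,a_y)=\sum_xz_x\,\beta(a_x,a_y)\qquad(1\le y\le R')$$

has a solution, and any solution satisfies $\xi-\sum_xz_xa_x\in\mathcal K$. The required value is thus $\sum_xz_x\beta(a_x,\zeta)$. Every value used contains one of the $a_x$, as required. □

**Lemma 10** *From polynomially many values of $F$, we can build a randomized data structure whose construction time, size and query time are $(m\rho)^{O(1)}$, counted in field operations and elements. For any $X\in U^r$ chosen independently of its random choices, it returns $F(X)$ w.h.p.*

*Proof* If $r<s$, apply Lemma 7 directly to $F$. Assume now that $r\ge s$.

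A *table at $g$* lists $J_{s-1}(g;\phi;v)$ for all $\phi\in\mathcal Q_1$ and $v\in\mathcal Q_2$. Here $\mathcal Q_1$ and $\mathcal Q_2$ are fresh, independent samples from Lemma 7, in dimensions $r$ and $m$. The data structure consists of a uniformly random $g$ and a table at $g$.

*Using a table.* Let $(\phi,v)$ be independent of the two samples. For each $\phi'\in\mathcal Q_1$, the map $J_{s-1}(g;\phi';\cdot\,)$ is narrow by Lemma 6, so Lemma 7 gives its value at $v$. Applying Lemma 7 to the narrow map $J_{s-1}(g;\cdot\,;v)$ then gives its value at $\phi$. Thus a table supplies w.h.p. any value of $F$ in which $r-s+1$ arguments are given as linear combinations of the columns of $g$.

*Moving a table.* Suppose that $g$ is uniformly distributed and that $g'$ differs from it in one column. We build a table at $g'$ from one at $g$.

A nonzero entry of the new table has the form $F(g'N',v)$. Here $N'$ has rank $r-s+1$ and depends only on the new sample $\mathcal Q_1$. Column operations of determinant 1 make the first $r-s$ columns of $N'$ vanish in the row of the changed column. The entry is therefore a value of $\Psi=F(gN,\cdot\,)$, where $N$ has rank $r-s$ and is independent of $g$.

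Complete $N$ to an invertible matrix $(N,N'')$. The $s$ columns of $gN''$ are uniformly random and independent of $gN$. Lemma 9 therefore computes the entry w.h.p. from values of $\Psi$ containing a vector in their span. Such values are supplied by the table at $g$, and the points queried do not depend on that table's samples.

*Answering a query.* Choose a random $X'\in U^r$. The function $F(X+cX')$ is a polynomial of degree at most $r$ in $c$, so it suffices to evaluate it at $r+1$ nonzero values of $c$. For each such $c$, the point $X+cX'$ is uniform and independent of $g$.

Replace the columns of $g$ one at a time by those of $X+cX'$, moving the table at each step. Every intermediate point is uniformly distributed. The last table supplies $F(X+cX')$. There are $r(r+1)$ moves, each of polynomial cost, and a union bound completes the proof. □

*Proof of Theorem 2* Algorithm 3 makes polynomially many queries to each stored map. The points queried are determined by the next level's random choices and by (4), so they are independent of the structure being queried. By Lemma 10, the cost of a level does not depend on the number of earlier levels.

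A union bound over the first possible error shows that the algorithm returns the optimal weight with failure probability $(m\Delta\kappa)^{O(1)}/p$. To recover a tree, consider the edges in turn. Delete an edge whenever the remaining graph is connected and has the same optimal weight. The edges left form an optimal tree.

Take $p>\max\{K,3r+1\}$ large enough that the $m+1$ runs together fail with probability at most $1/3$. A polynomially bounded prime suffices. □

## 5 Extension to CMST with arbitrary lengths

We first allow a small violation of the length bound while losing nothing in weight. Exchanging the roles of weight and length will then give a feasible approximation. In runtime bounds, logarithms are taken to be at least 1.

### 5.1 The approximation algorithm

Let $L>0$ and $0<\epsilon\le1$. Let $\gamma$ be the largest power of two with $\gamma\le\epsilon/25$. Scale the lengths so that $L=1$, and delete all edges longer than 1.

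Round each length up to an integer multiple of $\gamma/n$. Then round that integer up, retaining only its leading $1+\log_2(1/\gamma)$ binary digits. From now on, $l$ denotes the rounded length. The rounding has three properties:

- every originally feasible tree has length at most $1+3\gamma$;
- there are $O(\gamma^{-1}\log(n/\gamma))$ distinct lengths;
- two distinct lengths differ by at least $\gamma/2$ times the larger one.

Call an edge *large* if $l(e)>\gamma$, *tiny* if $l(e)\le\gamma^2$, and *medium* otherwise. Let $H$ consist of the medium and tiny edges, and let $M(\lambda)$ be its minimum spanning forest under $w+\lambda l$. Put $\hat l(e)=\lfloor l(e)/\gamma^2\rfloor$.

> **Algorithm 4** CMST with a relaxed length bound
>
> 1. For each multiple $B$ of $\gamma^3/2$ in $[0,4]$, perform lines 2 and 3.
> 2. Use Lemma 1 to find $M(\lambda_B)$, where $\lambda_B\ge0$ is least with $l(M(\lambda_B))\le B$. Skip $B$ if there is none. Extend this forest to a spanning tree $T_0$ of $G$.
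> 3. Using Algorithm 2 and Theorem 2, find the lightest tree $T$, if any, satisfying
> $$|T\setminus T_0|\le6/\gamma,\qquad l(T_0)+\gamma^2\big(\hat l(T)-\hat l(T_0)\big)\le1+19\gamma. \tag{7}$$
> 4. Return the lightest tree found.

**Theorem 3** *There is an absolute constant $c$ with the following property. For any feasible CMST instance and any $0<\epsilon\le1$, a randomized algorithm finds a feasible tree of weight at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $2/3$. Its expected runtime is $O(\epsilon^{-c}m\log m)$.*

### 5.2 Proof of Theorem 3

**Lemma 11** *Algorithm 4 can be implemented in expected time $\epsilon^{-O(1)}(m(\log\log n)^2+\log(1/\delta))$. Any tree it returns has original length at most $(1+\epsilon)L$. On a feasible instance, with probability at least $1-\delta$ it returns a tree of weight at most $\mathrm{OPT}$.*

*Proof* For line 3, classify edges by $\hat l(e)$ and by membership in $T_0$. There are $O(\gamma^{-2})$ classes, and (7) depends only on the profile. The lightest tree satisfying (7) is therefore class-optimal, so Lemma 5 with $D=6/\gamma$ retains it in a graph with $\gamma^{-O(1)}$ edges.

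If this graph has $n'$ vertices, give $e$ the integer length $n'\hat l(e)$, plus 1 if $e\notin T_0$. The total length of a tree determines both quantities in (7). We can thus apply the Frank–Tardos reduction and Theorem 2, repeating to reduce the error and checking (7) for each output. Together with Lemma 1, this gives the runtime.

When $|T\setminus T_0|\le6/\gamma$, the left side of the second inequality in (7) differs from $l(T)$ by at most $6\gamma$. Every tree returned therefore has length at most $1+25\gamma\le1+\epsilon$. It remains to find a value of $B$ and a tree $T'$ such that

$$w(T')\le\mathrm{OPT},\qquad l(T')\le1+13\gamma,\qquad|T'\setminus M(\lambda_B)|\le6/\gamma, \tag{8}$$

since such a tree satisfies (7).

Let $T^*$ be optimal for the original instance, and let $Y$ be its set of large edges. Then $|Y|\le2/\gamma$. Consider the spanning trees $Y\cup\mathrm{MSF}_\lambda(H/Y)$ for $\lambda\ge0$, where the subscript indicates the order $w+\lambda l$.

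If the tree at $\lambda=0$ is no longer than $T^*$, put $\hat\lambda=0$. Otherwise take $\hat\lambda$ just before the first breakpoint at which the length drops to $l(T^*)$ or below. Call the resulting tree $\hat T$. Each breakpoint changes the length by at most $\gamma$, and Lagrangian optimality gives

$$w(\hat T)\le w(T^*),\qquad l(\hat T)\le l(T^*)+\gamma\le1+4\gamma.$$

By (M1), $M(\hat\lambda)$ consists of $\hat T\setminus Y$ and at most $|Y|$ further edges. Hence $l(M(\hat\lambda))\le4$. Take the least multiple $B$ of $\gamma^3/2$ with $B\ge l(M(\hat\lambda))$. Then

$$\lambda_B\le\hat\lambda,\qquad0\le l(M(\lambda_B))-l(M(\hat\lambda))<\gamma^3/2.$$

A replacement involving a medium edge changes the length by more than $\gamma^3/2$. So $M(\lambda_B)$ and $M(\hat\lambda)$ have the same set $Y''$ of medium edges.

Let $Y'$ be the non-tiny edges of $\hat T$. Then $Y'\setminus Y''=Y$ and $|Y''\setminus Y'|\le|Y|$. Writing $H_0$ for the graph of tiny edges, we obtain from (M1) and (M2)

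$$\hat T=Y'\cup\mathrm{MSF}_{\hat\lambda}(H_0/Y'),\qquad M(\lambda)=Y''\cup\mathrm{MSF}_\lambda(H_0/Y'')\quad\text{for }\lambda\in\{\lambda_B,\hat\lambda\}.$$

Define $T'=Y'\cup\mathrm{MSF}_{\lambda_B}(H_0/Y')$. This is a spanning tree, and $w(T')\le w(\hat T)$ because $0\le\lambda_B\le\hat\lambda$.

For any $\lambda$, apply (M1) starting from $H_0/(Y'\cap Y'')$. It shows that the forests of $H_0/Y'$ and $H_0/Y''$ have symmetric difference of size at most $2|Y|\le4/\gamma$. These edges are tiny, so their total length is at most $4\gamma$. Using this at both $\lambda_B$ and $\hat\lambda$ gives

$$l(T')\le l(\hat T)+\gamma^3/2+8\gamma\le1+13\gamma.$$

It also gives $|T'\setminus M(\lambda_B)|\le|Y|+4/\gamma\le6/\gamma$. This proves (8). □

*Proof of Theorem 3* Find the least edge weight $W_0$ such that the edges of weight at most $W_0$ contain a feasible tree. Sorting and binary search do this in expected time $O(m\log m)$, since each test computes a shortest spanning tree. We have $W_0\le\mathrm{OPT}\le nW_0$. If $W_0=0$, the tree found is optimal.

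Otherwise consider the targets $W_i=W_0(1+\epsilon)^i$ for $0\le i\le\lceil\log_{1+\epsilon}n\rceil$. For a target $W_i$, run Algorithm 4 with $l$ as the objective and with the constraint $w(T)\le W_i$. Any output has weight at most $(1+\epsilon)W_i$. Call the run *successful* if its output has length at most $L$. By Lemma 11, a run with $W_i\ge\mathrm{OPT}$ succeeds with probability at least $1-\delta$.

Binary search uses $O(\log(\epsilon^{-1}\log n))$ runs. Choose $\delta$ so that their total error probability is at most $1/3$. In the absence of errors, the search finds a successful index $i$ such that either $i=0$ or the run for $i-1$ was unsuccessful. In both cases $W_i\le(1+\epsilon)\mathrm{OPT}$.

The resulting tree is feasible and has weight at most $(1+\epsilon)^2\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/3$ gives the required ratio. The total expected time is

$$O(m\log m)+\epsilon^{-O(1)}m(\log\log n)^3=O(\epsilon^{-c}m\log m).\qquad\square$$

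## 6 Conclusion

We have shown that CMST with lengths in $\{0,\dots,\Delta\}$ reduces in expected time $O(\Delta m)$ to an instance whose size depends only on $\Delta$, and only polynomially. This gives exact algorithms with linear expected runtime for every fixed $\Delta$, including the two cases studied by Yao and Guo. Combined with the algebraic subroutine, it also gives a Monte Carlo exact algorithm with expected runtime $O(\Delta m+\Delta^{O(1)})$ and a Monte Carlo FPTAS that is nearly linear in $m$.

The exponents in $\Delta^{O(1)}$ and $\epsilon^{-c}$ are large, and we have not implemented the algorithms. We leave open whether Theorem 2 can be derandomized and whether the factor $\Delta$ in the leading term can be reduced.

## References

- Aggarwal V, Aneja YP, Nair KPK (1982) Minimal spanning tree subject to a side constraint. *Comput Oper Res* 9:287–296
- Barahona F, Pulleyblank WR (1987) Exact arborescences, matchings and cycles. *Discrete Appl Math* 16:91–99
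- Beaver D, Feigenbaum J (1990) Hiding instances in multioracle queries. In: *STACS 1990*
- Beimel A, Bergadano F, Bshouty NH, Kushilevitz E, Varricchio S (2000) Learning functions represented as multiplicity automata. *J ACM* 47:506–530
- Chazelle B (2000) A minimum spanning tree algorithm with inverse-Ackermann type complexity. *J ACM* 47:1028–1047
- Doron-Arad I, Kulik A, Shachnai H (2024) Lower bounds for matroid optimization problems with a linear constraint. In: *ICALP 2024*. arXiv:2307.07773
- Doron-Arad I, Shachnai H, Shmerler G (2026) Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708
- Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. In: *Combinatorial structures and their applications*, pp 69–87
- Eisenbrand F, Rohwedder L, Węgrzycki K (2024) Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747
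- Eppstein D (1992) Finding the $k$ smallest spanning trees. *BIT* 32:237–248
- Fernández-Baca D, Slutzki G (1997) Linear-time algorithms for parametric minimum spanning tree problems on planar graphs. *Theor Comput Sci* 181:57–74
- Frank A, Tardos É (1987) An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7:49–65
- Gabow HN, Tarjan RE (1984) Efficient algorithms for a family of matroid intersection problems. *J Algorithms* 5:80–131
- Green M (1989) Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In: *Algebraic curves and projective geometry*, Lecture Notes in Mathematics 1389
- Hassin R, Levin A (2004) An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. *SIAM J Comput* 33:261–268
- Hochbaum DS (2024) Binary weights spanning trees and the $k$-red spanning tree problem in linear time. arXiv:2401.07341
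- Hong SP, Chung SJ, Park BH (2004) A fully polynomial bicriteria approximation scheme for the constrained spanning tree problem. *Oper Res Lett* 32:233–239
- Karger DR, Klein PN, Tarjan RE (1995) A randomized linear-time algorithm to find minimum spanning trees. *J ACM* 42:321–328
- Liu S, Oki T, Xu C (2026) Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798
- Papadimitriou CH, Yannakakis M (1982) The complexity of restricted spanning tree problems. *J ACM* 29:285–309
- Ravi R, Goemans MX (1996) The constrained minimum spanning tree problem. In: *SWAT 1996*, pp 66–75
- Yao P, Guo L (2020) Exact algorithms for finding constrained minimum spanning trees. *J Comb Optim*, published online 5 May 2020
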